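# Pass@k Beyond Independent Sampling: The Exact Price of Exploration in Gradient Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

With $k$ independent samples, the pass@k gradient is collinear with the pass@1 gradient, and a mode of probability $\epsilon$ is discovered with probability at most $k\epsilon$. We determine how far these two facts, observed by Yu [1], extend to arbitrary rules for drawing $k$ responses from a policy. Exact collinearity holds only for independent sampling with a random budget. If the two gradients may differ by a Fisher angle $\gamma<90^\circ$, the best discovery probability is a power $\epsilon^{\kappa}$. We characterize the optimal exponent $\kappa_k(\gamma)$ by a bound for all samplers and a matching construction. It equals $(1-\sin\gamma)/(1+\sin\gamma)$ for $k\le2$, and it is asymptotic to $\cos^{2k-2}\gamma/(2e)$ as $k\to\infty$. On diffuse policies, the bound $k\epsilon$ survives at every acute angle, up to a factor depending only on $\gamma$.

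## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) can reinforce a solution only after sampling it. The pass@k objective rewards success in any of $k$ attempts, so it is often expected to help exploration.

Yu [1] gives two reasons for doubt. On each prompt, the pass@k gradient is the pass@1 gradient multiplied by $k(1-p)^{k-1}$, where $p$ is pass@1. Moreover, a mode of mass $\epsilon$ appears among $k$ samples with probability at most $k\epsilon$. Yu recommends explicit exploration mechanisms instead.

Both statements assume independent samples from the policy. A sampler could instead couple its draws, reweight them, or react to the shape of the policy. We ask how much exploration it can gain while its pass@k gradient stays close to the pass@1 gradient. The answer has three parts.

1. **Exact collinearity permits no gain.** It forces independent sampling, so Yu's first statement implies the second (Theorem 3.1).

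2. **At an acute angle, exploration still vanishes, with an exact exponent.** No sampler of angle $\gamma$ achieves a discovery probability of order $\epsilon^\kappa$ with $\kappa<\kappa_k(\gamma)$, and every $\kappa>\kappa_k(\gamma)$ is achieved (Theorems 3.3 and 3.4). For $k\ge2$,
$$\tfrac18\cos^{2k-2}\gamma\le\kappa_k(\gamma)\le\cos^{2k-2}\gamma .$$

3. **An unbounded gain requires concentration.** If no response outside the mode has probability above $\epsilon$, the discovery probability is at most $C_\gamma k\epsilon$ (Theorem 3.3).

## 2 Background and Related Work

### 2.1 Samplers for RLVR

Fix a prompt and a countably infinite set of responses, such as all finite strings. A *policy* $\pi$ is a finitely supported distribution on this set. A response is *fresh* if it lies outside all supports under discussion. We identify a verifier with its set $A$ of accepted responses, so pass@1 is $p=\pi(A)$.

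A *$k$-sampler* assigns to each policy the law $P_\pi$ of a random set
$$R\subseteq\operatorname{supp}\pi,\qquad 1\le |R|\le k .$$
It may inspect the whole policy and use unlimited computation, but it does not know the verifier. On the simplex of policies over any finite set, we require $P_\pi$ to be continuous, and continuously differentiable in the relative interior. The pass@k of the sampler is
$$J(\pi,A)=P_\pi(R\cap A\ne\emptyset).$$
The probability that it discovers a mode $M$ is $J(\pi,M)$.

### 2.2 Gradient Alignment

Let $\psi$ be the unique function on $\operatorname{supp}\pi$ with $\mathbb E_\pi\psi=0$ and $dJ=\sum_y\psi(y)\,d\pi(y)$. For a smooth parameterization with fixed support,
$$\nabla_\theta J=\mathbb E_{y\sim\pi_\theta}\big[\psi(y)\nabla_\theta\log\pi_\theta(y)\big].$$
Thus $\psi$ is the *effective reward* of the objective. For pass@1 it is $\mathbf 1_A-p$.

For $0<p<1$, write $\psi=\alpha(\mathbf 1_A-p)+\xi$, where $\xi$ has mean zero on $A$ and on $A^c$. Let $0\le\gamma<90^\circ$, and put $t=\tan\gamma$ throughout. The sampler is *$\gamma$-aligned* if, for all such $\pi$ and $A$,
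$$\alpha\ge0,\qquad \|\xi\|_{L^2(\pi)}\le t\,\alpha\sqrt{p(1-p)}. \tag{1}$$

Equivalently, $\psi$ is zero or has correlation at least $\cos\gamma$ with the verifier's reward. Geometrically, the two gradients form an angle of at most $\gamma$ in the Fisher metric on policies. For $\gamma=0$, they are collinear in every parameterization.

### 2.3 Pass@k and Exploration

Pass@k was popularized by Chen et al. [2], and gradient estimators for it appear in [3, 4]. Barakat et al. [5] show that per-prompt collinearity is compatible with gradient conflict after averaging over prompts. D'Aliberti et al. [6] show that the sampled gradient of a rare mode's logit vanishes with its mass. These analyses use independent sampling.

Other samplers include stochastic beam search [7] and arithmetic sampling [8]. Jolly and Xavier [9] study the best-of-$k$ objective without replacement. The closest general bound is that of Li et al. [10]: pass@k is at most $\min\{1,kp\}$ whenever each draw has marginal law $\pi$. We allow the marginals to change and constrain the gradient instead.

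Several ingredients have classical precedents.

- The polynomial form in Theorem 3.1 parallels that of symmetric $k$-additive capacities [11].
- Kovalev [12] showed that a uniform angle condition on a monotone map implies quasisymmetry. Theorem 3.3 is similar in spirit.
- For $k=1$, our construction imitates the radial stretch of quasiconformal theory.
- The estimate of the exponent uses a truncated Sibuya distribution [13].
- Step 5 below adapts the resolvent proof of the Perron–Frobenius theorem.

The proofs do not rely on results from these works.

## 3 Analysis of Pass@k for General Samplers

### 3.1 Collinearity Characterizes Independent Sampling

We first express (1) as monotonicity along paths. For a path of distributions $\mu_s$, put $|\dot\mu|=\|\frac{d}{ds}\sqrt{\mu_s}\|_2$. Any two distributions are joined in unit time by a *geodesic*, meaning a great-circle arc of their square roots. Its speed is
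$$d(\mu,\mu')=\arccos\sum_y\sqrt{\mu(y)\mu'(y)}\le2\min\{1,\|\mu-\mu'\|_1^{1/2}\}.$$

Write $\pi=\sin^2\!\phi\,\mu+\cos^2\!\phi\,\nu$, where $\mu=\pi(\cdot|A)$ and $\nu=\pi(\cdot|A^c)$. We call $\nu$ the *background* of $(\pi,A)$. Along a path with fixed support, $\dot J=2\langle\psi\sqrt\pi,\frac d{ds}\sqrt\pi\rangle$. The vector $\xi\sqrt\pi$ is orthogonal to both $\sqrt\mu$ and $\sqrt\nu$, so Cauchy–Schwarz gives
$$\tfrac12\dot J\ge\alpha\sqrt{p(1-p)}\,\dot\phi-\|\xi\|_{L^2(\pi)}\big(\sin\phi\,|\dot\mu|+|\dot\nu|\big).$$
For a $\gamma$-aligned sampler, therefore,
$$\dot\phi\ge t\big(\sin\phi\,|\dot\mu|+|\dot\nu|\big)\quad\Longrightarrow\quad J(\pi,A)\text{ and }P_\pi(R\subseteq A)\text{ are nondecreasing}. \tag{2}$$
The second conclusion holds because $P_\pi(R\subseteq A)=1-J(\pi,A^c)$, whose effective reward also satisfies (1). By continuity, the support may shrink at the ends of the path.

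**Theorem 3.1 (Rigidity).** *A $k$-sampler is $0$-aligned if and only if $R$ is distributed as the set of $N$ independent draws from $\pi$, where the law of $N\in\{1,\dots,k\}$ does not depend on $\pi$.*

*Proof.* Such a sampler has $J=1-\mathbb E(1-p)^N$, which is increasing in $p$. Hence it is $0$-aligned.

Conversely, let $t=0$. By (2), $J$ is constant along paths with constant $p$. Take fresh responses $a$ and $b$, declare $a$ correct and $b$ incorrect, and move $\mu$ and $\nu$ to the point masses at $a$ and $b$. Any two pairs $(\pi,A)$ with the same $p$ can be moved to the same endpoint. Thus $P_\pi(R\subseteq B)=g(\pi(B))$ for a single continuous function $g$.

Let $\pi$ be uniform on $n$ responses, and let $w_j^{(n)}=P_\pi(|R|=j)$. Averaging over sets $B$ of size $i$ gives
$$g(i/n)=\sum_{j=1}^k w_j^{(n)}\binom ij\Big/\binom nj .$$
Along a subsequence with $w^{(n)}\to w$, this yields $g(q)=\sum_jw_jq^j$. These are the containment probabilities of $N\sim w$ independent draws. They determine the law of $R$ by inclusion–exclusion. ∎

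### 3.2 The Discovery Exponent

Now let $\gamma>0$. Let $\mathcal H_m$ be the convex hull of the functions $1-(1-f)^j$ on $[0,1]$, for $1\le j\le m$. Given a function $H$ and a number $\kappa\in[0,1]$, put
$$E=fH'-\kappa H,\qquad L=\kappa H+(1-f)E=\kappa fH+(1-f)fH'.$$
Call $(\kappa,H)$ *feasible at slope $t$* if
$$|E(f)|\sqrt{f(1-f)}\le t\,L(f)\qquad(0\le f\le1). \tag{3}$$
With $m=\max\{1,k-1\}$, define
$$\kappa_k(\gamma)=\min\{\kappa:\ (\kappa,H)\text{ is feasible at slope }\tan\gamma\text{ for some }H\in\mathcal H_m\}.$$
For fixed $\kappa$, condition (3) is a system of linear inequalities in the $m$ coefficients of $H$. The pair $\kappa=1$, $H(f)=f$ is always feasible. By compactness, the minimum exists and is lower semicontinuous in $\gamma$.

Condition (3) has a geometric meaning. For $z=(x,y)$ in the positive quadrant, put $\tau=x^2+y^2$ and $f=y^2/\tau$. Write
$$z\preceq_t z'\quad\text{if}\quad y'-y\ge t|x'-x|.$$
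The partial derivatives of $\tau^\kappa H(f)$ are $-2x\tau^{\kappa-1}E$ and $2y\tau^{\kappa-1}L/f$. Hence (3) says exactly that $\tau^\kappa H(f)$ is nondecreasing for $\preceq_t$.

**Theorem 3.2 (Size of the exponent).** *Let $0<\gamma<90^\circ$ and $m=\max\{1,k-1\}$. Then:*

1. $\kappa_1(\gamma)=\kappa_2(\gamma)=(1-\sin\gamma)/(1+\sin\gamma)$.
2. $\frac18\cos^{2m}\gamma\le\kappa_k(\gamma)\le\cos^{2m}\gamma$.
3. *For fixed $\gamma$, $\kappa_k(\gamma)\sim\cos^{2m}\gamma/(2e)$ as $k\to\infty$.*

*Proof.* Substitute $f=u^2/(1+u^2)$, and put
$$\eta=\frac{fH'}H,\qquad v=\frac{u-t}{t(1+u^2)}.$$
Condition (3) becomes $|\eta-\kappa|u\le t(\kappa u^2+\eta)$. This implies
$$(\eta-\kappa)v\le\kappa, \tag{4}$$
and it is equivalent to (4) when $\eta\ge\kappa$.

**Step 1: Lower bound.** For $H=1-(1-f)^j$, the ratio $\eta$ equals
$$\eta_j=j\Big/\sum_{i=0}^{j-1}(1+u^2)^i,$$
which decreases in $j$. Thus $\eta_m\le\eta\le1$ on $\mathcal H_m$, and (4) gives
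$$\kappa_k(\gamma)\ge\max_{u\ge t}\frac{\eta_mv}{1+v}. \tag{5}$$
For $u\ge t$, we have
$$\eta_m\ge \frac{mu^2}{(1+u^2)^{m}},\qquad \frac v{1+v}=\frac{u-t}{u(1+tu)}\ge\frac{u^2-t^2}{2u^2(1+u^2)}.$$
Taking $1+u^2=(1+1/m)(1+t^2)$ yields
$$\kappa_k(\gamma)\ge\tfrac12(1+1/m)^{-m-1}\cos^{2m}\gamma .$$
This proves the lower bounds in parts 2 and 3.

**Step 2: Upper bound.** For $0<\kappa<1$, put $g=1-f$ and
$$b_i=\prod_{l=1}^i(1-\kappa/l),\qquad B(g)=\sum_{i=0}^{m-1}b_ig^i,\qquad H=fB(g).$$
The $b_i$ decrease from $b_0=1$, so $H\in\mathcal H_m$. The identity $(i+1)b_{i+1}=(i+1-\kappa)b_i$ gives
$$E/f=(1-\kappa)B(g)-(1-g)B'(g)=mb_mg^{m-1}.$$
Setting $g=1$ shows that $mb_m=(1-\kappa)B(1)$. Chebyshev's sum inequality gives $B(g)\ge\frac{B(1)}m\sum_{i<m}g^i$. Therefore $0\le\eta-\kappa\le(1-\kappa)\eta_m$, and (4) yields
$$\kappa_k(\gamma)\le\frac Q{1+Q},\qquad Q=\max_{u\ge t}\eta_mv. \tag{6}$$

**Step 3: Evaluation.** For $m=1$, the bounds (5) and (6) coincide. The maximum is at $u=t+\sqrt{1+t^2}$, which gives part 1.

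In general, $\eta_mv=m(u-t)/(tW(u^2))$, where $W(s)=\sum_{i=1}^m(1+s)^i$. Convexity and Chebyshev's sum inequality give
$$W(u^2)\ge(u^2-t^2)W'(t^2)\ge2t(u-t)\cdot\frac m2\cdot\frac{(1+t^2)^m-1}{t^2}.$$
Hence $Q\le1/((1+t^2)^m-1)$, which completes part 2.

For part 3, put $r=(1+u^2)/(1+t^2)\ge1$ and $a=1+t^{-2}$. Then $u^2/t^2=1+a(r-1)\le r^a$. For $m>a$,
$$\eta_mv=\frac{m(u-t)u^2}{t(1+u^2)((1+u^2)^m-1)}
\le\frac{m(1-1/r)\,r^{a-m}}{2((1+t^2)^m-1)}
\le\frac{m}{2e(m-a)((1+t^2)^m-1)},$$
where the last step uses $1-1/r\le\log r$. Together with (6), this completes part 3. ∎

### 3.3 Exploration Vanishing at Every Acute Angle

**Theorem 3.3 (Exploration vanishing for aligned samplers).** *Consider a $\gamma$-aligned $k$-sampler with $0<\gamma<90^\circ$. For any policy $\pi$ and any set $M$, put $\epsilon=\pi(M)$ and $\delta=\max_{y\notin M}\pi(y)$. Then:*

1. $J(\pi,M)\le C_\gamma\,k(\epsilon+\delta)$.
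2. *For every $0<\kappa<\kappa_k(\gamma)$,*
$$J(\pi,M)\le C_{\gamma,k,\kappa}\,\epsilon^\kappa(\epsilon+\delta)^{1-\kappa}\le C_{\gamma,k,\kappa}\,\epsilon^\kappa .$$

*The constants depend only on their subscripts.*

The theorem separates two situations.

**Situation I, a diffuse policy:** If $\delta\le\epsilon$, the bound $k\epsilon$ can be improved by at most a constant factor.

**Situation II, a collapsed policy:** If one response carries most of the mass, the exponent can fall from $1$ toward $\kappa_k(\gamma)$. Section 3.4 shows that it can come arbitrarily close.

*Proof.* There are six steps. Steps 1–3 compare policies using (2). Step 4 hides the verifier in a Zipf tail, which reduces an arbitrary sampler to two monotone functions on the plane. Step 5 bounds the growth of these functions, and Step 6 returns to the sampler.

**Step 1: Comparing rare sets.** Let $(\pi,A)$ and $(\pi',A')$ have success probabilities $p,p'\in(0,1)$ and backgrounds $\nu,\nu'$. With $C_0=4e^{8t}(1+t^2)$, we claim that
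$$p'\ge C_0\big(p+\|\nu-\nu'\|_1\big)\quad\Longrightarrow\quad J(\pi,A)\le J(\pi',A'). \tag{7}$$

Restrict each verifier to its policy's support, and take a fresh response $a$. Follow three geodesics, each in unit time.

- With verifier $A\cup\{a\}$, move the correct conditional distribution to the point mass at $a$, while $\dot\phi=2t\phi$.
- With verifier $\{a\}$, move $\nu$ to $\nu'$, while $\dot\phi=t\,d(\nu,\nu')$.
- With verifier $A'\cup\{a\}$, move the point mass at $a$ to $\pi'(\cdot|A')$, while $\dot\phi=2t\phi$.

Each stage satisfies (2). At each change of verifier, the old and new verifiers agree on the current support, so $J$ does not jump. At the end,
$$\phi\le e^{4t}\big(2\sqrt p+2t\|\nu-\nu'\|_1^{1/2}\big)\le\sqrt{p'}\le\arcsin\sqrt{p'}.$$
Increasing $\phi$ alone now reaches $\pi'$, proving (7).

**Step 2: A sharp local comparison.** For every $t'>t$, there is $\tau_0\in(0,1/2)$, depending only on $t$ and $t'$, with the following property. Let
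$$\pi=(1-x^2-y^2)\nu+x^2\rho+y^2\mu,\qquad \pi'=(1-x'^2-y'^2)\nu+x'^2\rho'+y'^2\mu',$$
where $x,x'\ge0$, $y,y'>0$, and both $x^2+y^2$ and $x'^2+y'^2$ are at most $\tau_0$. Suppose that $\mu,\mu'$ are supported in $A$, that $\nu$ is supported outside $A$, and that $\rho,\rho'$ are supported outside $A\cup\operatorname{supp}\nu$. If
$$y'-y\ge t'\big(|x'-x|+d(\rho,\rho')+d(\mu,\mu')\big), \tag{8}$$
then $J(\pi,A)\le J(\pi',A)$ and $P_\pi(R\subseteq A)\le P_{\pi'}(R\subseteq A)$.

To see this, move $(x,y)$ linearly and move $\rho,\mu$ along geodesics. Then $\phi=\arcsin y$, so $\dot\phi\ge\dot y$. The background is $\cos^2\!\beta\,\nu+\sin^2\!\beta\,\rho$, where $\beta=\arcsin(x/\sqrt{1-y^2})$. Its speed is at most $|\dot\beta|+|\dot\rho|$, and
$$|\dot\beta|\le(1+O(\tau_0))|\dot x|+O(\tau_0)\dot y .$$
For small $\tau_0$, condition (8) therefore implies the hypothesis of (2).

**Step 3: Small sets are uniformly negligible.** Let $D(\epsilon)=\sup\{J(\pi,A):\pi(A)\le\epsilon\}$. We show that $D(\epsilon)\to0$ as $\epsilon\to0$.

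Fix $n$ with $n-k\ge4(t+1)^2k$. Take $(\pi,A)$ with $0<\pi(A)\le\epsilon$ and background $\nu$, where $\epsilon$ is small. Let $U$ consist of $n$ fresh responses, let $B\subset U$ have size $n-k$, and put $p_0=C_0\epsilon$. By (7),
$$J(\pi,A)\le J\big((1-p_0)\nu+p_0\mathrm{Unif}(B),\,B\big).$$
Apply Step 2 with $t'=t+1$, $\mu=\mu'=\mathrm{Unif}(B)$ and $\rho=\rho'=\mathrm{Unif}(U\setminus B)$, moving from $(0,\sqrt{p_0})$ to $2\sqrt{p_0}\,(\sqrt{k/(n-k)},1)$. This gives
$$J(\pi,A)\le J(\pi',B),\qquad \pi'=(1-\tau)\nu+\tau\,\mathrm{Unif}(U),\qquad \tau=\frac{4np_0}{n-k}.$$
The policy $\pi'$ does not depend on $B$. Since $|R|\le k$, at least one of the $\binom nk$ choices of $B$ misses $R$. Averaging over $B$ gives
$$D(\epsilon)\le\Big(1-\tbinom nk^{-1}\Big)D(\tau).$$
The function $D$ is monotone and $\tau$ is a fixed multiple of $\epsilon$. Letting $\epsilon\downarrow0$ shows that $D(0+)=0$.

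**Step 4: Hiding the verifier in a Zipf tail.** Fix $t'>t$. A *profile* on $(0,\tau_0]$ is a pair of functions $c,b:(0,\tau_0]\to[0,\infty)^k$, with $b_j\le c_j$ and $b_k=c_k$, such that
$$F(z)=\sum_{j=1}^kc_j(\tau)\big(1-(1-f)^j\big),\qquad \widetilde F(z)=\sum_{j=1}^kb_j(\tau)f^j$$
are both nondecreasing for $\preceq_{t'}$. Here $z$ ranges over the points of the open quadrant with $\tau=|z|^2\le\tau_0$, and $f=y^2/\tau$. Put $G=\sum_jc_j$.

Take $\tau_0$ from Step 2 at slope $(t+t')/2$. We construct a profile for each policy $\nu$.

Let $Z_n(i)\propto1/i$ be the Zipf distribution on $[n]$. Let $\ell$ be a uniformly random bijection from $[n]$ to a set $U$ of $n$ fresh responses, and let $\sigma$ be the image of $Z_n$ under $\ell$. For $\pi=(1-\tau)\nu+\tau\sigma$, define
$$c_j^{(n)}(\tau)=\mathbb E_\ell P_\pi(|R\cap U|=j),\qquad b_j^{(n)}(\tau)=\mathbb E_\ell P_\pi(R\subseteq U,\ |R|=j).$$
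Clearly $b^{(n)}_j\le c^{(n)}_j$, with equality for $j=k$. Let $I\subseteq[n]$ contain each index independently with probability $f$, independently of $\ell$, and put $A=\ell(I)$. Then
$$\mathbb E\,J(\pi,A)=F^{(n)}(z),\qquad \mathbb E\,P_\pi(R\subseteq A)=\widetilde F^{(n)}(z).$$

Fix distinct points $z\preceq_{t'}z'$, with coordinates $(\tau,f)$ and $(\tau',f')$. We couple their two experiments, using the fact that a thinned Zipf law is again nearly a Zipf law.

Obtain $I$ and $I'$ by restricting to $[n]$ independent random subsets of $\mathbb N$ with densities $f$ and $f'$. Their $r$-th elements satisfy $i_r/r\to1/f$ and $i'_r/r\to1/f'$ almost surely. Choose a permutation $\omega$ of $[n]$, depending only on $(I,I')$, that sends $i_r$ to $i'_r$ whenever both lie in $[n]$. Let it match the two complements by rank in the same way. The labelling $\ell'=\ell\circ\omega^{-1}$ is uniform and independent of $I'$. It therefore defines $\sigma'$, $\pi'$ and $A'=\ell'(I')$ with the law required at $z'$.

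The following hold almost surely as $n\to\infty$.

- All unmatched indices, on either side, exceed a fixed positive multiple of $n$. Their Zipf mass is $O(1/\log n)$.
- Summing over matched ranks, $\sum_rZ_n(r)\to1$ and $\sum_r|Z_n(i_r)-fZ_n(r)|\to0$, because the harmonic series diverges. The corresponding statements hold for $I'$ and for both complements.

Matched indices carry the same response. Hence $\sigma'(A\triangle A')\to0$, $\sigma(A)\to f$, $\sigma'(A)\to f'$, and
$$\|\sigma(\cdot|A)-\sigma'(\cdot|A)\|_1\to0,\qquad \|\sigma(\cdot|A^c)-\sigma'(\cdot|A^c)\|_1\to0 .$$
Since $y'-y>\frac{t+t'}2|x'-x|$, Step 2 applies for all large $n$, with the common verifier $A$. By Step 3,
$$J(\pi,A)\le J(\pi',A)\le J(\pi',A')+D(o(1))=J(\pi',A')+o(1).$$
In the same way, $P_\pi(R\subseteq A)\le P_{\pi'}(R\subseteq A')+o(1)$. Bounded convergence gives $F^{(n)}(z)\le F^{(n)}(z')+o(1)$, and likewise for $\widetilde F^{(n)}$.

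Taking pointwise limits of $c^{(n)}$ and $b^{(n)}$ along one free ultrafilter produces a profile. Denote its function $G$ by $G_\nu$. Each value $G_\nu(\tau)$ is a limit of averages of numbers $J(\pi,U)$ with $\pi(U)=\tau$ and background $\nu$. Thus (7) gives
$$G_\nu(p/C_0)\le J(\pi,A)\le G_\nu(C_0p)\quad\text{if }(\pi,A)\text{ has background }\nu, \tag{9}$$
$$G_\nu(\tau)\le G_{\nu'}(\tau')\quad\text{if }\tau'\ge C_0(\tau+\|\nu-\nu'\|_1). \tag{10}$$
Each inequality holds whenever its arguments lie in $(0,\tau_0]$.

**Step 5: Growth of profiles.** Profiles are preserved by rescaling $\tau$, by restriction, and by multiplication by a positive constant. We may therefore work on $(0,1]$.

For $f$ close to $1$, both $F$ and $\widetilde F$ are nondecreasing in $\tau$. Letting $f\uparrow1$ shows that $G$ is nondecreasing. The values at $k$ such choices of $f$ determine $c$ and $b$ linearly, so $c$ and $b$ are measurable.

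Put $\gamma'=\arctan t'$. We prove two bounds for all $0<\tau\le s\le1$:
$$G(s)\le C_{t',\Lambda}\,G(\tau)\quad\text{if }s\le\Lambda\tau, \tag{11}$$
$$G(\tau)\le C_{t',k,\kappa}\,(\tau/s)^\kappa G(s)\quad\text{if }0<\kappa<\kappa_k(\gamma'). \tag{12}$$

For (11), fix a unit vector $z=(x,y)$ with $x>t'y>0$. A short step in direction $(-1,t')$ reaches a point $z'$ with $z\preceq_{t'}z'$ and $|z'|<1$. Since $fG\le F\le G$, we obtain $y^2G(1)\le G(|z'|^2)$. Rescaling and iterating proves (11).

For (12), let $\overline G(\tau)$ be the supremum of $G(\tau)$ over all profiles with $G(1)\le1$. The profile with $c_1=b_1=\tau$ and all other coordinates zero shows that $\overline G(\tau)\ge\tau$. Also, $\overline G$ is nondecreasing and at most $1$, and rescaling gives $\overline G(s\tau)\le\overline G(s)\overline G(\tau)$. By Fekete's lemma, there is $a\in[0,1]$ such that
$$\overline G(\tau)=\tau^{a+o(1)}\ \text{ as }\tau\to0,\qquad \overline G(\tau)\ge\tau^a\ \text{ for all }\tau .$$
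It suffices to prove $a\ge\kappa_k(\gamma')$.

Put $I_\lambda(G)=\int_0^1G(\tau)\tau^{-\lambda-1}d\tau$. For each $\lambda<a$, this is bounded over profiles with $G(1)\le1$. We claim that the bound cannot be uniform in $\lambda<a$.

Suppose it were. Then $I_a$ would be uniformly bounded, by monotone convergence. Integrating over $[\tau,2\tau]$ would give $\overline G(\tau)\le K\tau^a$ for some $K$. For any $\tau_1$, choose a profile with $G(1)\le1$ and $G(\tau_1)\ge\tau_1^a/2$. For $\tau\ge\tau_1$, the inequality $G(\tau_1)\le\overline G(\tau_1/\tau)G(\tau)$ gives $G(\tau)\ge\tau^a/(2K)$. Hence $I_a(G)\ge\log(1/\tau_1)/(2K)$, which is unbounded. This is a contradiction.

We can therefore choose $\lambda_i\uparrow a$ and profiles $(c^i,b^i)$ with $G_i(1)\le1$, such that the finite numbers $I_i=I_{\lambda_i}(G_i)$ tend to infinity. Along a subsequence,
$$\frac1{I_i}\int_0^1\big(c^i(\tau),b^i(\tau)\big)\tau^{-\lambda_i-1}d\tau\longrightarrow(\bar c,\bar b).$$
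Here $\bar c$ is a probability vector, $\bar b\ge0$, and $\bar b_k=\bar c_k$. Put
$$H(f)=\sum_j\bar c_j\big(1-(1-f)^j\big),\qquad \widetilde H(f)=\sum_j\bar b_jf^j .$$
For fixed $z$ with $|z|\le1$, the substitution $\tau=s|z|^2$ gives
$$\frac1{I_i}\int_0^1F_i(\sqrt s\,z)\,s^{-\lambda_i-1}ds\longrightarrow|z|^{2a}H(f),$$
because the omitted range $\tau\in[|z|^2,1]$ contributes $O(1/I_i)$. The left side is nondecreasing for $\preceq_{t'}$, so the limit is too. Thus $(a,H)$ is feasible at slope $t'$. The same argument shows that $(a,\widetilde H)$ is feasible at slope $t'$.

If $k=1$ or $\bar c_k=0$, then $H\in\mathcal H_m$, and $a\ge\kappa_k(\gamma')$ by definition. Otherwise $\bar b_k>0$, so $\widetilde H>0$ and $f\widetilde H'/\widetilde H\ge1$ on $(0,1)$. Applying (4) to $\widetilde H$ at slope $t'$ gives
$$a\ge\max_{u\ge t'}\frac v{1+v}=\kappa_1(\gamma')\ge\kappa_k(\gamma').$$
This proves (12).

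**Step 6: Returning to the sampler.** For part 1, take $t'=t+1$. For part 2, use lower semicontinuity to choose $t'>t$ with $\kappa<\kappa_k(\gamma')$. We may assume $\epsilon>0$. Put
$$s=\epsilon+\delta,\qquad s_0=\frac{\tau_0}{C_0(C_0+6)}<\frac14 .$$

Suppose $s\le s_0$. Group the responses outside $M$ greedily into disjoint sets of mass between $s$ and $2s$, leaving mass less than $s$. There are at least $1/(4s)$ groups, and $R$ meets at most $k$ of them. Some group $A$ therefore has $J(\pi,A)\le4ks$.

Let $\nu$ and $\nu'$ be the backgrounds of $(\pi,M)$ and $(\pi,A)$. Then $\|\nu-\nu'\|_1\le2\epsilon+2\pi(A)\le6s$. Applying (10), (11) and (9) in turn gives
$$G_\nu(C_0s)\le G_{\nu'}\big(C_0(C_0+6)s\big)\le C\,G_{\nu'}(s/C_0)\le C\,J(\pi,A)\le4Cks,$$
where $C$ depends only on $t$ and $t'$. Also, $J(\pi,M)\le G_\nu(C_0\epsilon)$ by (9). Monotonicity of $G_\nu$ now gives part 1, and (12) gives part 2.

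Suppose instead that $s>s_0$. Part 1 follows from $J\le1$. Part 2 does too if $C_0\epsilon>\tau_0$. In the remaining case, (9) and (12) give $J(\pi,M)\le C(C_0\epsilon/\tau_0)^\kappa$, which suffices because $s^{1-\kappa}\ge s_0$. ∎

### 3.4 A Sampler That Matches the Exponent

**Theorem 3.4 (Sharpness).** *Let $0<\gamma<90^\circ$, $k\ge1$ and $\kappa>\kappa_k(\gamma)$. There are a $\gamma$-aligned $k$-sampler and constants $c,\tau_1>0$ with the following property. If a response $y_0$ has probability $1-\tau$, where $0<\tau\le\tau_1$, then*
$$J(\pi,M)\ge c\,\tau^{\kappa-1}\pi(M)\qquad\text{for every }M\not\ni y_0 .$$
*In particular, $J(\pi,M)\ge c\,\epsilon^\kappa$ when $M$ carries the whole remaining mass $\epsilon=\tau$.*

*Proof.* Write $\kappa_*=\kappa_k(\gamma)$. By Theorem 3.2, $\kappa_*<1$, so we may assume $\kappa<1$. We create slack in (3), define the sampler, and verify alignment.

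**Step 1: Creating slack.** Let $(\kappa_*,H_*)$ be feasible, with $H_*\in\mathcal H_m$ and associated functions $E_*,L_*$. Put $s=\kappa-\kappa_*$ and
$$H(f)=H_*(f)+s\int_0^1H_*(fu)\,u^{-\kappa-1}du .$$
The integral converges because $\kappa<1$. Since $1-(1-fu)^j=\mathbb E[1-(1-f)^{\mathrm{Bin}(j,u)}]$, the function $H$ is a positive multiple of a member of $\mathcal H_m$.

The operator $f\frac d{df}-\kappa$ maps the integral to $H_*$. Hence the pair $(\kappa,H)$ has $E=E_*$. Since $H\ge H_*\ge L_*$,
$$L\ge L_*+sH_*\ge(1+s)L_* .$$
Thus $(\kappa,H)$ is feasible at slope $t_1=t/(1+s)<t$. Normalize $H$ so that $H(f)=\mathbb E[1-(1-f)^N]$ for a random $N\in\{1,\dots,m\}$.

**Step 2: The sampler.** Choose $0<\tau_1<\min\{\kappa,1/4\}$ so small that
$$t_1\le t\,(1-\tau_1/\kappa)\sqrt{1-\tau_1}.$$
Let $\zeta:[0,1]\to[0,1]$ be smooth, equal to $1$ on $[0,\tau_1]$ and to $0$ on $[1/3,1]$. Put $\chi(\tau)=c\,\tau^\kappa\zeta(\tau)$, where $c\le1/2$ will be chosen small.

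Given $\pi$, let $\tau=1-\max_y\pi(y)$. When $\tau<1/3$, let $y_0$ be the unique most likely response.

- With probability $1-\chi(\tau)$, return $k$ independent draws from $\pi$.
- With probability $\chi(\tau)$, return $N$ independent draws from $\pi(\cdot\mid y\ne y_0)$. If $k\ge2$, also include $y_0$.

This is a $k$-sampler. The regularity conditions hold because $\chi(0)=0$ and $\chi$ vanishes near ties. The discovery bound follows from $H(f)\ge f$.

**Step 3: Alignment.** Only $\tau<1/3$ needs checking. Write $\nabla$ for the effective reward of a function of $\pi$, and take norms in $L^2(\pi)$. Then
$$\|\nabla p\|=\sqrt{p(1-p)},\qquad \|\nabla\tau\|\le\sqrt\tau,\qquad \tau|\chi'(\tau)|=O(c).$$
Implied constants do not depend on $\pi$, $A$ or $c$. The functions satisfying (1) form a convex cone $\mathcal K$. For $\alpha\ge0$, it contains $\alpha\nabla p+e$ whenever $e$ has mean zero and $\|e\|\le\alpha\|\nabla p\|\sin\gamma$.

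*Case 1: $y_0\notin A$.* Put $f=p/\tau$ and $h(p)=1-(1-p)^k$. Then
$$\nabla J=(1-\chi)h'(p)\nabla p-h(p)\chi'\nabla\tau+\nabla\big(\chi H(f)\big).$$
Since $p\le\tau<1/3$, the first term has norm at least a positive constant times $\sqrt p$. The second has norm $O(c)\sqrt p$. If $\tau\ge\tau_1$, the third also has norm $O(c)\sqrt p$, because $H(f)\le mf$ and $\nabla f=(\nabla p-f\nabla\tau)/\tau$. For small $c$, it therefore suffices to show that the third term lies in $\mathcal K$ when $\tau<\tau_1$.

In that range, up to centering and the positive factor $c\tau^{\kappa-1}$, the third term equals $L/f$ on $A$, zero at $y_0$, and $-E$ elsewhere. Put $w=(1-f)\tau/(1-p)\le\tau$. Its decomposition in (1) has
$$\alpha=L/f+wE,\qquad \|\xi\|\le|E|\sqrt{(1-f)\tau}.$$
We have $L\ge\kappa fH\ge\kappa f|E|$, so $f\alpha\ge(1-\tau/\kappa)L>0$. Consequently,
$$\frac{\|\xi\|}{\alpha\sqrt{p(1-p)}}\le\frac{|E|\sqrt{f(1-f)}}{L\,(1-\tau/\kappa)\sqrt{1-\tau}}\le\frac{t_1}{(1-\tau/\kappa)\sqrt{1-\tau}}\le t .$$

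*Case 2: $y_0\in A$.* For $k=1$, apply Case 1 to $A^c$ and use $J(\pi,A)=1-J(\pi,A^c)$. For $k\ge2$, put $q=1-p\le\tau$. The second branch always succeeds, so $J=1-(1-\chi)q^k$ and
$$\nabla J=(1-\chi)kq^{k-1}\nabla p+q^k\chi'\nabla\tau .$$
The norm of the second term divided by that of the first is $O(\sqrt{q\tau}\,|\chi'|)=O(c)$. For small $c$, the sum lies in $\mathcal K$. ∎

## 4 Discussion and Conclusion

For a sampler $S$, let $D_S(\epsilon)$ be the supremum of its discovery probability over all policies and all modes of mass at most $\epsilon$. Theorems 3.3 and 3.4 together give
$$\inf_{\gamma\text{-aligned }k\text{-samplers }S}\ \liminf_{\epsilon\to0}\frac{\log D_S(\epsilon)}{\log\epsilon}=\kappa_k(\gamma).$$
The two observations of [1] are the endpoint of this trade-off, with angle zero and exponent one.

Exploration vanishing is therefore robust. It persists whenever the effective reward keeps a fixed positive correlation with the verifier. Sampling at a temperature above one has no such guarantee: by spreading a mode of any fixed mass over enough responses, its discovery probability can be brought arbitrarily close to one.

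The linear rate is much less robust. Under exact collinearity, $k$ only multiplies the discovery probability. At any fixed positive angle, the optimal exponent decays geometrically in $k$. By Theorem 3.2, an angle of order $k^{-1/2}$ is necessary and sufficient to reach any fixed exponent below $1/8$.

These results have a definite scope. They concern one round of sampling, and the constants are not optimized. We do not decide whether the critical exponent is attained. Angles are measured in the Fisher metric on all policies, over an unbounded response space, and may differ from Euclidean angles in a particular network. Finally, the support condition is essential: mixing in a fixed reference policy preserves collinearity and keeps the discovery probability positive on the reference's support. To beat $k\epsilon$, a sampler with our regularity must either use such an outside source of responses or give up collinearity.

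## Broader Impact Statement

The results are mathematical and concern the design of sampling rules for RLVR. No models or data are released.
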